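# The $k$-Positive Realization Problem: Solution in Continuous Time for $2\le k\le n-2$ and Hardness in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a change of coordinates makes the $k$th compound of a linear system nonnegative. For an $n$-dimensional system $\dot x=Ax$ and $2\le k\le n-2$, this is possible exactly when the spectrum of $A$ is real, or when $A$ is nonderogatory and its characteristic polynomial is a real-rooted polynomial plus a constant of sign $(-1)^k$. The coordinates are explicit. The same condition decides the discrete-time problem for $e^{hA}$ for all sufficiently small $h>0$. For the same range of $k$ and $n\ge5$, we also determine when a minimal system with one scalar feedback nonlinearity, whose slope is bounded on at least one side, is $k$-cooperative in some linear coordinates. Both tests run in polynomial time on rational data. In contrast, the unrestricted discrete-time problem is NP-hard for every fixed $k$.

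## 1 Introduction

Compound matrices describe how a linear map acts on $k$-dimensional volumes. Since the work of Schwarz [17] and Muldowney [15], they have been used to extend the theory of positive systems. A linear system is $k$-positive if the minors of order $k$ of its transition matrices share a sign [1, 20], and a nonlinear system is $k$-cooperative if its variational equation is $k$-positive. Such systems leave invariant the set of vectors with fewer than $k$ sign changes. For $k=2$, under an irreducibility assumption, they have the Poincaré–Bendixson property [14, 20].

These properties depend on the coordinates, so it matters whether suitable coordinates exist. For a discrete-time system $x(t+1)=Ax(t)$, the question is whether

$$
\exists\,P\in\mathrm{GL}_n(\mathbb R):\quad C_k(P^{-1}AP)\ge0\quad\text{or}\quad C_k(P^{-1}AP)\le0, \tag{1}
$$

where $C_k$ is the $k$th multiplicative compound. For $\dot x=Ax$, it is whether

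$$
\exists\,P\in\mathrm{GL}_n(\mathbb R):\quad C_k(P^{-1}e^{tA}P)\ge0\quad\text{for all }t\ge0. \tag{2}
$$

For $k=1$, these are forms of the nonnegative inverse eigenvalue problem (NIEP), which underlies the positive realization problem [3].

Problem (1) is what led Dey, Ofir and Grussler [7] to invert the compound operator. They point out that no closed-form solution is known, and propose to solve an NIEP for $C_k(A)$ and then project onto the set of compounds. In continuous time, Weiss and Margaliot [21] treat a restricted class of coordinate transformations. Grussler, Burghi and Sojoudi [11] study realizations that are positive in all orders up to $k$ simultaneously. Three questions remain:

(i) Which linear systems are $k$-positive in some coordinates?

(ii) Which feedback systems are $k$-cooperative in some linear coordinates?

(iii) Can this be decided efficiently?

In this paper, we answer (i) in continuous time for $2\le k\le n-2$, and show that the answer also settles (1) for systems that are sampled sufficiently fast (Theorem 1). For the same $k$ and $n\ge5$, we answer (ii) for minimal continuous-time systems with one scalar nonlinearity whose slope is bounded on at least one side (Theorem 2). Both criteria can be checked in polynomial time. We do not obtain a closed form for (1) in general. Instead, we prove that (1) is NP-hard for every fixed $k$ (Theorem 3), so no efficiently checkable criterion exists unless P = NP.

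The proofs use several known tools. The sign pattern of $k$-positive generators is taken from [17, 20]. The determinant formulas for this pattern, and the reconstruction of a matrix from the spectrum of a principal submatrix, come from the theory of periodic Jacobi matrices [8, 18, 19]; see [9] for the nonsymmetric case. The hardness proof builds on the reduction of Borobia and Canogar [5] for $k=1$.

## 2 Preliminaries

This section fixes the notation and collects the facts on compounds and tridiagonal matrices that we need.

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $e_i$ for the canonical basis vectors and $\mathbf 1$ for the all-ones vector. Matrix inequalities are entrywise, except that $X\succeq0$ means positive semidefinite. A matrix is *Metzler* if its off-diagonal entries are nonnegative. The graph of a square matrix $X$ has an edge $i\to j$ whenever $X_{ij}\ne0$, loops included.

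We set $\chi_A(s)=\det(sI-A)$. The matrix $A$ is *nonderogatory* if all its eigenspaces are one-dimensional. Equivalently, it has a real *cyclic vector* $w$, meaning that $w,Aw,\dots,A^{n-1}w$ are independent. This is an open condition. Throughout,

$$
\varepsilon:=(-1)^{k-1},\qquad \nu:=\binom nk .
$$

### 2.2 Additive Compounds and Cyclic Tridiagonal Matrices

The matrix $C_k(X)\in\mathbb R^{\nu\times\nu}$ consists of the minors of order $k$ of $X$, and $C_k(XY)=C_k(X)C_k(Y)$. The *additive compound* $N^{[k]}$ is defined by $C_k(e^{tN})=\exp(tN^{[k]})$. Its entries are [15, 17]

$$
N^{[k]}(I,I)=\sum_{i\in I}N_{ii},\qquad N^{[k]}(S\cup\{i\},S\cup\{j\})=(-1)^{\ell}N_{ij}, \tag{3}
$$

where $i\ne j$ lie outside the $(k-1)$-set $S$, and $\ell$ counts the elements of $S$ between them. All other entries vanish.

Let $\mathcal K$ be the closed cone of matrices

$$
N=\begin{pmatrix}
a_1&\beta_1&&\varepsilon\gamma_n\\
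\gamma_1&a_2&\ddots&\\
&\ddots&\ddots&\beta_{n-1}\\
\varepsilon\beta_n&&\gamma_{n-1}&a_n
\end{pmatrix},\qquad a_i\in\mathbb R,\quad \beta_i,\gamma_i\ge0. \tag{4}
$$

This cone is invariant under transposition. Conjugation by the signed shift $e_i\mapsto e_{i+1}$, $e_n\mapsto\varepsilon e_1$ relabels its parameters cyclically.

**Lemma 1** ([20])**.** Let $2\le k\le n-2$. Then $C_k(e^{tN})\ge0$ for all $t\ge0$ if and only if $N^{[k]}$ is Metzler, which holds if and only if $N\in\mathcal K$.

*Proof.* The first equivalence is the usual characterization of positive flows. For the second, note that $1\le|S|\le n-3$ in (3). If $i,j$ are not cyclic neighbors, then $\ell$ takes both parities, which forces $N_{ij}=0$. If $|i-j|=1$, then $\ell=0$. If $\{i,j\}=\{1,n\}$, then $\ell=k-1$. ∎

### 2.3 Tridiagonal Matrices and Interlacing

Let $T$ be tridiagonal with nonnegative off-diagonal entries. Let $F$ and $G$ be the characteristic polynomials of $T$ with its first, respectively last, row and column deleted. Let $\pi_+$ and $\pi_-$ be the products of its superdiagonal and subdiagonal entries, and put

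$$
R_T:=\begin{pmatrix}F&\sqrt{\pi_+\pi_-}\\ \sqrt{\pi_+\pi_-}&G\end{pmatrix}.
$$

We call $T$ a *Jacobi matrix* if it is symmetric and $\pi_+>0$. The following facts are classical [18].

**Lemma 2.**

1. The polynomial $\chi_T$ is real-rooted. All poles of $R_T/\chi_T$ are simple, with positive semidefinite residues.
2. If $T$ is a Jacobi matrix, then $FG=\pi_+^2$ at every root of $\chi_T$.
3. Given distinct reals $\mu_j$ and weights $w_j>0$ with sum one, there is a Jacobi matrix with $\chi_T=\prod_j(s-\mu_j)$ and $F/\chi_T=\sum_jw_j/(s-\mu_j)$. The same holds with $G$ in place of $F$.

Indeed, replacing each pair of opposite entries by their geometric mean changes neither $\chi_T$ nor $R_T$. Then $R_T/\chi_T$ consists of the four corners of the resolvent of a symmetric matrix, and its residues have rank one in the Jacobi case. Item 3 is the Lanczos construction.

Now let $Q(s)$ be a real symmetric $2\times2$ polynomial matrix. A monic real-rooted polynomial $r$ *interlaces* $Q$ if all poles of $Q/r$ are simple, with negative semidefinite residues. We call $Q$ *$m$-alternating* if $Q=d\,\widetilde Q$, where $d$ is monic and real-rooted of degree $e\le m$, $\widetilde Q$ is polynomial, and

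$$
(-1)^j\widetilde Q(\mu_j)\succeq0\quad\text{for some reals }\mu_1>\dots>\mu_{m-e}. \tag{5}
$$

**Lemma 3.** The matrix $Q$ is $m$-alternating if and only if it is interlaced by a polynomial of degree $m$. In that case, $d$ can be chosen so that either $e=m$ or $\widetilde Q(z)\neq0$ for all real $z$.

*Proof.* For $r=d\prod_j(s-\mu_j)$, the residue of $Q/r$ at $\mu_j$ is a positive multiple of $(-1)^{j-1}\widetilde Q(\mu_j)$. This gives one direction. For the other, let the $\mu_j$ be the distinct roots of $r$ and put $d=r/\prod_j(s-\mu_j)$.

If $e<m$ and $\widetilde Q(z)=0$ for a real $z$, move the factor $s-z$ into $d$. Delete the largest $\mu_j\le z$, or the last point if there is none. Condition (5) is preserved, so this step can be repeated. ∎

Thus, alternation is tested by cancelling the common real roots of the entries and scanning the real line once from right to left.

## 3 Main Results

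We begin with the following question:

> *Which linear systems become $k$-positive after a change of coordinates?*

**Theorem 1.** Let $A\in\mathbb R^{n\times n}$ and $2\le k\le n-2$. The following are equivalent.

1. Problem (2) has a solution.
2. There are arbitrarily small $h>0$ for which problem (1) has a solution for $e^{hA}$. The matrix $P$ may depend on $h$.
3. Either all eigenvalues of $A$ are real, or $A$ is nonderogatory and
$$
\chi_A-y\ \text{ is real-rooted for some }y\in\mathbb R\text{ with }(-1)^ky\ge0. \tag{6}
$$

Condition (6) holds if and only if $\chi_A'$ has only real roots $z_1\ge\dots\ge z_{n-1}$ and the numbers

$$
y_-:=\max_{j\text{ odd}}\chi_A(z_j),\qquad y_+:=\min_{j\text{ even}}\chi_A(z_j)
$$

satisfy $\max\{y_-,0\}\le y_+$ when $k$ is even, and $y_-\le\min\{y_+,0\}$ when $k$ is odd. For rational $A$, item 3 can be decided in polynomial time.

In particular, the answer depends only on the parity of $k$. Moreover, either one $P$ solves (1) for $e^{hA}$ for every $h>0$, or (1) has no solution for any sufficiently small $h$.

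**Example 1.** Let $n=4$, $k=2$, and let $A$ have eigenvalues $\pm i$ and $-2\alpha\pm i$ with $\alpha>0$. With $z=s+\alpha$,

$$
\chi_A=z^4+2(1-\alpha^2)z^2+(1+\alpha^2)^2 .
$$

Hence the system is $2$-positive in some coordinates if and only if $\alpha\ge1$. For $\alpha=1$ we have $\chi_A=(s+1)^4+4$, and $A$ is similar to

$$
\begin{pmatrix}-1&0&0&-4\\1&-1&0&0\\0&1&-1&0\\0&0&1&-1\end{pmatrix}\in\mathcal K .
$$

**Remark 1.** Solvability of the NIEP for the compound, the first step of the approach in [7], does not imply (1). Let $k=2$, $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $A=J\oplus(-\sigma I_2)$. As $\sigma\to\infty$, the matrix $A^{[2]}/\sigma$ tends to $\operatorname{diag}(0,-1,-1,-1,-1,-2)$. This limit is similar to

$$
\tfrac16\mathbf 1\mathbf 1^\top-I-\tfrac12(e_1-e_2)(e_1-e_2)^\top,
$$

whose off-diagonal entries are positive. So for large $\sigma$, every $C_2(e^{hA})$ with $h>0$ is similar to a nonnegative matrix. However, $A$ is derogatory and has nonreal eigenvalues, so (1) fails for $e^{hA}$ for all small $h$.

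Next, consider the feedback system

$$
\dot x=Ax+b\,\varphi(c^\top x),\qquad \varphi\in C^1(\mathbb R),
$$

and let the interval $\mathcal T$ be the range of $\varphi'$. Its Jacobians are the matrices $A+tbc^\top$ with $t\in\mathcal T$. By Lemma 1, it is $k$-cooperative in the coordinates $P^{-1}x$ exactly when

$$
P^{-1}(A+tbc^\top)P\in\mathcal K\quad\text{for all }t\in\mathcal T. \tag{7}
$$

The polynomials

$$
p_t:=\chi_{A+tbc^\top}=\chi_A\cdot\bigl(1-t\,c^\top(sI-A)^{-1}b\bigr)
$$

are affine in $t$. If $(A,b,c)$ is minimal, that is, controllable and observable, then they have no common root and span a two-dimensional space $\mathcal V$. The criterion for (7) is a $2\times2$ version of (6).

**Theorem 2.** Let $n\ge5$ and $2\le k\le n-2$. Let $(A,b,c)$ be minimal, and let $\mathcal T$ be an interval that is neither a point nor all of $\mathbb R$. Then (7) holds for some $P$ if and only if there are a basis $f,g$ of $\mathcal V$ and a vector $\xi\in\mathbb R^2$ such that

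(a) every $p_t$ with $t\in\mathcal T$ is a nonnegative combination of $f$ and $g$, and

(b) $Q:=\operatorname{diag}(f,g)+\varepsilon\,\xi\xi^\top$ is $(n-1)$-alternating.

In that case, $P$ can be chosen with $P^{-1}b=e_n$. If $A,b,c$ and the finite endpoints of $\mathcal T$ are rational, the condition can be decided in polynomial time.

**Example 2.** Let $n=5$, $k=2$ and $\mathcal T=[0,1]$. Put $q=s(s+2)(s+4)(s+6)(s+8)$, and let

$$
p_0=(s+1)^2(s+5)^2(s+9),\qquad p_1=q+10^4 .
$$

These polynomials are coprime. With $f=p_1$, $g=p_0$ and $\xi=(100,0)^\top$, the matrix $Q=\operatorname{diag}(q,p_0)$ satisfies (5) at $-1,-3,-5,-7$. So the transfer function $1-p_1/p_0$ has a minimal realization that is $2$-cooperative under every feedback with slope in $[0,1]$.

Our last result shows that no efficient test of this kind can be expected for (1) in general.

**Theorem 3.** For every fixed $k\ge1$, deciding (1) is NP-hard, even for rational diagonal matrices $A$.

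The proofs have five components, which are treated in the next subsections and assembled in Section 4:

1. the spectra of matrices in $\mathcal K$;
2. an explicit choice of coordinates;
3. a compactness argument for sampled systems;
4. a description of the rank-one families in $\mathcal K$;
5. an embedding of positive matrices into $k$-positive ones.

In Sections 3.1–3.4, we assume $2\le k\le n-2$.

### 3.1 Spectra of $k$-Positive Generators

**Proposition 1.** Every $N\in\mathcal K$ satisfies (6). If $N$ has a nonreal eigenvalue, then it is nonderogatory.

*Proof.* The permutations that contribute to $\det(sI-N)$ are the products of disjoint transpositions of cyclic neighbors and the two cyclic shifts. Hence

$$
\chi_N=q-\varepsilon\Bigl(\prod_i\beta_i+\prod_i\gamma_i\Bigr), \tag{8}
$$

where $q$ depends only on the $a_i$ and the products $\beta_i\gamma_i$.

Let $H$ be the Hermitian matrix with the same zero pattern and diagonal, with $H_{j,j+1}=\sqrt{\beta_j\gamma_j}$ and $H_{n1}=\mathrm i\sqrt{\beta_n\gamma_n}$. In $\det(sI-H)$, the two cyclic shifts cancel. So $q=\chi_H$ is real-rooted, which proves (6).

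Suppose that $N$ has a nonreal eigenvalue. By (8), after transposing if necessary, all $\beta_i$ are positive. Extend the parameters $n$-periodically. The eigenvectors of $N$ for $\lambda$ correspond to the solutions of

$$
\gamma_{i-1}x_{i-1}+a_ix_i+\beta_ix_{i+1}=\lambda x_i,\qquad i\in\mathbb Z,
$$

that satisfy $x_{i+n}=\varepsilon x_i$. The recurrence has a two-dimensional solution space, on which the shift by $n$ has determinant $\prod_i\gamma_i/\prod_i\beta_i$.

If some eigenspace were two-dimensional, this shift would be $\varepsilon I_2$, so $\prod_i\gamma_i=\prod_i\beta_i>0$. Then $N$ would be diagonally similar to a symmetric matrix, contradicting the existence of a nonreal eigenvalue. ∎

### 3.2 Constructing the Coordinates

**Proposition 2.** If $A$ satisfies item 3 of Theorem 1, then $A$ is similar to a matrix in $\mathcal K$.

*Proof.* If the spectrum is real, the Jordan form lies in $\mathcal K$. Otherwise, write $\chi_A-y=\prod_{i=1}^n(s-a_i)$ as in (6). Choose a cyclic vector $w_1$ and put

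$$
w_{i+1}=(A-a_iI)w_i,\qquad P=[w_1\ \cdots\ w_n].
$$

The matrix $P$ is invertible, and the Cayley–Hamilton theorem gives $w_{n+1}=-yw_1$. So $P^{-1}AP$ has the form (4) with all $\beta_i=0$, $\gamma_1=\dots=\gamma_{n-1}=1$ and $\gamma_n=(-1)^ky\ge0$. ∎

Thus a single one-directional ring of first-order systems already produces every realizable nonreal spectrum.

### 3.3 Passing from Sampled to Continuous Time

The matrices $P$ in item 2 of Theorem 1 may degenerate as $h\to0$. We show that positive diagonal scalings keep $P^{-1}AP$ bounded.

**Proposition 3.** Under item 2 of Theorem 1, some sequence of matrices similar to $A$ converges to a matrix in $\mathcal K$.

*Proof.* Along a sequence $h\to0$, there are matrices $A_h$ similar to $A$ such that the entries of $M_h:=\exp(hA_h^{[k]})$ share a sign. All eigenvalues of $M_h$ are $1+O(h)$, so its trace is positive and $M_h\ge0$ for small $h$. Positive diagonal similarities preserve the signs of minors. We may therefore assume that

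$$
\|A_h\|\le1+\|DA_hD^{-1}\|\quad\text{for all positive diagonal }D. \tag{9}
$$

*Step 1: bounding the compound.* Each diagonal entry of $M_h$ is at most the spectral radius, which is $1+O(h)$. These entries sum to $\nu+O(h)$, so each of them is $1+O(h)$. Hence there are constants $c_1,c_2$ such that

$$
E_h:=(M_h-I)/h+c_1I
$$

is nonnegative and has spectral radius less than $c_2$. The vector $\zeta=(c_2I-E_h)^{-1}\mathbf 1$ is positive and satisfies $E_h\zeta\le c_2\zeta$. With $Z_h=\operatorname{diag}(\zeta)$, we obtain $Z_h^{-1}M_hZ_h=I+O(h)$.

The eigenvalues of $hA_h^{[k]}$ are $O(h)$, so this matrix is the principal logarithm of $M_h$. It follows that $Z_h^{-1}A_h^{[k]}Z_h=O(1)$. In particular, the product of the entries of $A_h^{[k]}$ along any fixed closed walk is bounded.

*Step 2: bounding $A_h$.* Suppose that $\|A_h\|\to\infty$ along a subsequence, and let $B$ be a limit point of $A_h/\|A_h\|$. By Step 1, the graph of $B^{[k]}$ has no closed walk. In particular, every sum of $k$ diagonal entries of $B$ vanishes, so $B$ has zero diagonal.

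Suppose that the graph of $B$ contains a cycle. Since $0<k<n$, there are $k$-sets that contain some but not all of its vertices. Each such set contains a vertex whose successor on the cycle lies outside the set. By (3), replacing that vertex by its successor is an edge of the graph of $B^{[k]}$, and it leads to another such set. Repeating this gives a closed walk, which is impossible.

So $B$ is strictly triangular after a permutation, and $\|DBD^{-1}\|$ can be made arbitrarily small. But (9) gives $\|DBD^{-1}\|\ge1$. Hence $A_h$ is bounded.

Along a subsequence, $A_h\to N$. Then $N^{[k]}=\lim(M_h-I)/h$ is Metzler, so $N\in\mathcal K$ by Lemma 1. ∎

### 3.4 Rank-One Families

We keep the assumptions of Theorem 2. If $N$ has the form (4) and $T$ is its leading block of size $n-1$, then expanding the determinant gives

$$
\chi_N=(s-a_n)\chi_T-\beta_n\bigl(\gamma_nF+\varepsilon\beta_{n-1}\pi_+\bigr)-\gamma_{n-1}\bigl(\beta_{n-1}G+\varepsilon\gamma_n\pi_-\bigr). \tag{10}
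$$

The parameters in the last row of $N$ are $a_n$, $\beta_n$ and $\gamma_{n-1}$.

**Proposition 4.** If (7) holds, then there are $f,g,\xi$ satisfying (a) and (b).

*Proof.* Write $N_t=P^{-1}(A+tbc^\top)P=N_0+t\,\tilde b\tilde c^\top$. We first find polynomials $\hat f,\hat g$, a vector $\hat\xi$, a monic real-rooted $r$ of degree $n-1$, and affine functions $u_t,v_t$ that are nonnegative on $\mathcal T$, such that

$$
p_t\equiv u_t\hat f+v_t\hat g\pmod r,\qquad r\text{ interlaces }\widehat Q:=\operatorname{diag}(\hat f,\hat g)+\varepsilon\hat\xi\hat\xi^\top. \tag{11}
$$

Since $\mathcal T$ is not a point, $\tilde b\tilde c^\top$ has the zero pattern of (4). For $n\ge5$, two rows of this pattern share two columns only if they are cyclic neighbors, and then the shared columns have the same two indices. So $\tilde b\tilde c^\top$ is supported on one row, on one column, or on the principal block of two neighbors. After transposition and cyclic relabeling, two cases remain.

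*Case 1: only the last row varies.* In (10), put $u_t=\beta_n$, $v_t=\gamma_{n-1}$, $r=\chi_T$, and

$$
\hat f=-\gamma_nF-\varepsilon\beta_{n-1}\pi_+,\qquad \hat g=-\beta_{n-1}G-\varepsilon\gamma_n\pi_-,\qquad \hat\xi=\bigl(\sqrt{\beta_{n-1}\pi_+},\sqrt{\gamma_n\pi_-}\bigr)^\top.
$$

Then $\widehat Q=-ER_TE$ with $E=\operatorname{diag}(\sqrt{\gamma_n},-\varepsilon\sqrt{\beta_{n-1}})$, and (11) follows from Lemma 2.

*Case 2: $\tilde b$ and $\tilde c$ both have support $\{1,n\}$.* Put $u_t=\beta_n$, $v_t=\gamma_n$ and $\theta=\varepsilon\tilde b_1/\tilde b_n$. Delete the two corner entries of $N_t$, subtract $\theta u_t$ from $a_1$, and subtract $v_t/\theta$ from $a_n$. This subtracts a matrix with column space in $\mathbb R\tilde b$, and the resulting $n\times n$ tridiagonal matrix $T$ does not depend on $t$.

In the expansion of $\det(sI-N_t)$, the terms in $u_tv_t$ cancel. Therefore $p_t=\chi_T+u_t\hat f+v_t\hat g$ with

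$$
\hat f=-\theta F-\varepsilon\pi_+,\qquad \hat g=-G/\theta-\varepsilon\pi_- .
$$

For $\hat\xi=(\sqrt{\pi_+},\sqrt{\pi_-})^\top$, we have $\widehat Q=-\theta ER_TE$ with $E=\operatorname{diag}(1,-\varepsilon/\theta)$. Let $\mu$ be the smallest eigenvalue of $T$ if $\theta>0$ and the largest if $\theta<0$, and put $r=\chi_T/(s-\mu)$. Since $\theta(\lambda-\mu)\ge0$ for every eigenvalue $\lambda$ of $T$, Lemma 2 again gives (11).

It remains to choose $f,g$ in $\mathcal V$. If $u_t,v_t$ are linearly independent functions of $t$, define the basis $f,g$ by $p_t=u_tf+v_tg$. Then $f\equiv\hat f$ and $g\equiv\hat g$ modulo $r$, so $r$ interlaces $Q$ for $\xi=\hat\xi$.

Otherwise, put $w_t=u_t+v_t$. This function is not identically zero, because the $p_t$ have no common root. So $u_t=\alpha w_t$ and $v_t=(1-\alpha)w_t$ for some $\alpha\in[0,1]$. As $\mathcal T\ne\mathbb R$, there is an affine function $w'_t$, independent of $w_t$, that is nonnegative on $\mathcal T$. Define $f,g$ by $p_t=w_tf+w'_tg$, and let

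$$
\xi=\Bigl(\sqrt{\alpha\hat\xi_1^2+(1-\alpha)\hat\xi_2^2},\ 0\Bigr)^\top .
$$

Modulo $r$, we have $Q\equiv\operatorname{diag}(\alpha\widehat Q_{11}+(1-\alpha)\widehat Q_{22},\,0)$, so $r$ interlaces $Q$. In both situations, (a) holds by construction and (b) follows from Lemma 3. ∎

**Proposition 5.** If $f,g,\xi$ satisfy (a) and (b), then there is a family $N_t=N_0+t\,e_n\tilde c^\top$ with $\chi_{N_t}=p_t$ for all $t$ and $N_t\in\mathcal K$ for $t\in\mathcal T$.

*Proof.* Write $p_t=u_tf+v_tg$. If $\xi_1\xi_2=0$, exchange $f$ and $g$ if necessary so that $\xi_2=0$.

*Step 1: making the residues singular.* Choose $d$, $\widetilde Q$ and the $\mu_j$ as in the second part of Lemma 3. For $j=1,2,\dots$ in turn, if $\widetilde Q(\mu_j)$ is definite, increase $\mu_j$ until this matrix first becomes singular.

For $j=1$, this happens at a finite point. Indeed, for $t\in\mathcal T$ the polynomial $u_tQ_{11}+v_tQ_{22}$ is monic, so $\widetilde Q(s)$ is not negative definite for large $s$. For $j\ge2$, it happens strictly before $\mu_{j-1}$. Otherwise $\widetilde Q(\mu_{j-1})$ would be both positive and negative semidefinite, and hence zero.

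Put $r=d\prod_j(s-\mu_j)$. The residue of $-Q/r$ at each $\mu_j$ is now positive semidefinite of rank one. Let $\kappa_i\ge0$ be the sum of the residues of $-Q_{ii}/r$.

*Step 2: the leading block.* We construct a tridiagonal $T$ with nonnegative off-diagonal entries such that $\chi_T=r$ and

$$
-Q_{11}\equiv\kappa_1F,\quad -Q_{22}\equiv\kappa_2G\pmod r,\qquad \kappa_1\kappa_2\pi_+\pi_-=\xi_1^2\xi_2^2. \tag{12}
$$

Suppose first that $\xi_1\xi_2\ne0$. Then $d=1$, and all entries of the residues are nonzero. Lemma 2 gives a Jacobi matrix with $\chi_T=r$ that satisfies the first congruence. At each $\mu_j$, we have $FG=\pi_+^2$ and $Q_{11}Q_{22}=\xi_1^2\xi_2^2$. Hence

$$
-Q_{22}\equiv\frac{\xi_1^2\xi_2^2}{\kappa_1\pi_+^2}\,G\pmod r .
$$

The residues of $G/r$ sum to one, so the constant equals $\kappa_2$. This proves (12).

Suppose next that $\xi_2=0$. Then $Q$ is diagonal, so each $\mu_j$ is a pole of exactly one of $Q_{11}/r$ and $Q_{22}/r$. By Lemma 2, choose a Jacobi matrix $T_1$ whose function $\kappa_1F/\chi_{T_1}$ is the polar part of $-Q_{11}/r$. Choose $T_2$ in the same way, using $\kappa_2G/\chi_{T_2}$ and $-Q_{22}/r$. Omit $T_i$ if $\kappa_i=0$.

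Let $T_0$ be diagonal with $\chi_{T_0}=d$, and put $T=T_1\oplus T_0\oplus T_2$. If $\xi_1\ne0$, replace the zero superdiagonal entries of $T$ by ones. This changes none of $\chi_T,F,G$. Since $\kappa_1\kappa_2\pi_-=0$, (12) holds.

In all cases, $\pi_+>0$ if $\xi_1\ne0$, and $T$ is symmetric if $\xi=0$.

*Step 3: the last row and column.* We need constants $\alpha_1,\alpha_2,\beta_{n-1},\gamma_n\ge0$ with

$$
\alpha_1\gamma_n=\kappa_1,\qquad\alpha_2\beta_{n-1}=\kappa_2,\qquad\alpha_1\beta_{n-1}\pi_+=\xi_1^2,\qquad\alpha_2\gamma_n\pi_-=\xi_2^2 .
$$

If $\xi_1\ne0$, take $\beta_{n-1}=1$, $\alpha_2=\kappa_2$, $\alpha_1=\xi_1^2/\pi_+$ and $\gamma_n=\kappa_1/\alpha_1$. If $\xi=0$, take $\alpha_1=\gamma_n=\sqrt{\kappa_1}$ and $\alpha_2=\beta_{n-1}=\sqrt{\kappa_2}$. Both choices work by (12).

Define $N_t$ by (4), with leading block $T$, $\beta_n=\alpha_1u_t$ and $\gamma_{n-1}=\alpha_2v_t$. By (10) and (12),

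$$
\chi_{N_t}\equiv u_t(Q_{11}-\varepsilon\xi_1^2)+v_t(Q_{22}-\varepsilon\xi_2^2)=p_t\pmod r .
$$

Both sides are monic of degree $n$, so they differ by a constant multiple of $r$. A suitable $a_n$, affine in $t$, makes them equal. Only the last row of $N_t$ depends on $t$, and (a) gives $N_t\in\mathcal K$ for $t\in\mathcal T$. ∎

### 3.5 Embedding Positive Matrices

We now turn to discrete time and allow any $k\ge1$.

**Proposition 6.** Let $B\in\mathbb R^{\ell\times\ell}$ be entrywise positive. For all $L\ge L_0$, the matrix $LI_{k-1}\oplus B$ is similar to a matrix $N$ with $C_k(N)>0$. For fixed $k$ and rational $B$, one can take $\log L_0$ polynomial in the bit length of $B$.

*Proof.* The case $k=1$ is trivial. Otherwise, let $n=\ell+k-1$, and for $\eta>0$ let $U$ be the lower triangular Pascal matrix

$$
U_{ij}=\binom{i-1}{j-1}\eta^{i-j}.
$$

It is a product of nonnegative bidiagonal matrices, so $C_k(U)\ge0$. The column of $C_k(U)$ indexed by $[k]$ consists of positive multiples of Vandermonde determinants, so it is positive. The inverse of $U$ is obtained by replacing $\eta$ with $-\eta$.

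Let $X$ consist of the first $k-1$ columns of $U$, and let $Y$ consist of the last $\ell$ rows of $U^{-1}$. Then $YX=0$. For $\eta\le1$, the entries of $YY^\top-I$ have modulus at most $2n4^n\eta$. Fix $\eta$ so small that $BYY^\top>0$, and put

$$
N=L\,X(X^\top X)^{-1}X^\top+Y^\top(YY^\top)^{-1}BY .
$$

In the basis formed by the columns of $X$ and $Y^\top(YY^\top)^{-1}$, this matrix is $LI_{k-1}\oplus B$. Moreover,

$$
K:=U^{-1}NU^{-\top}=\bigl(L(X^\top X)^{-1}\oplus0\bigr)+K_0,
$$

where $K_0$ is independent of $L$ and has trailing block $BYY^\top$.

Thus $C_k(K)$ is a polynomial in $L$ of degree $k-1$. Its leading coefficient vanishes except at the positions $([k-1]\cup\{i\},[k-1]\cup\{j\})$ with $i,j\ge k$, where it equals $(K_0)_{ij}/\det(X^\top X)>0$. It follows that the leading coefficient of

$$
C_k(N)=C_k(U)\,C_k(K)\,C_k(U)^\top
$$

is entrywise positive. So $C_k(N)>0$ for large $L$.

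For rational $B$, we can choose $\eta$ rational of polynomial bit length. All coefficients of $C_k(N)$ then have polynomial bit length, which gives the bound on $L_0$. ∎

For the converse direction of the reduction, we need a version of the argument in [5] that tolerates small errors and additional small eigenvalues.

**Lemma 4.** Let $w_1,\dots,w_m,S$ be positive integers with $w_i\le S$ and $\sum_iw_i=2S$. For an integer $\nu\ge m+2$, put

$$
\tau=\frac1{4\nu S},\qquad\omega=\frac1\nu\Bigl(\frac{\tau}{8\nu}\Bigr)^{\nu},\qquad\delta=\frac1{2\nu}\Bigl(\frac\omega2\Bigr)^{\nu}.
$$

Suppose that a nonnegative $\nu\times\nu$ matrix has the eigenvalues $1+\delta,\,1,\,-w_1/S,\dots,-w_m/S$, and that its remaining eigenvalues have modulus at most $\tau$. Then some subset of the $w_i$ sums to $S$.

The proof is given in Appendix A.

## 4 Proofs of Theorems 1–3

### 4.1 Proof of Theorem 1

Item 3 implies item 1 by Proposition 2 and Lemma 1, and item 1 clearly implies item 2.

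Assume item 2, and let $N\in\mathcal K$ be the limit from Proposition 3. Since $\chi_N=\chi_A$, Proposition 1 gives (6). If $A$ has a nonreal eigenvalue, then $N$ is nonderogatory. So are all nearby matrices, and therefore so is $A$. This proves item 3.

For the explicit test, we claim that a monic real polynomial $q$ of degree $n$ is real-rooted if and only if $q'$ has real roots $z_1\ge\dots\ge z_{n-1}$ and $(-1)^jq(z_j)\ge0$ for all $j$. Necessity follows from Rolle's theorem.

Conversely, the sign conditions put a root of $q$ in each of the $n$ closed, possibly degenerate, intervals determined by the $z_j$. A critical point of multiplicity $m$ belongs to $m+1$ of these intervals. If it is a root of $q$, it has multiplicity $m+1$. So $q$ has $n$ real roots.

Applied to $q=\chi_A-y$, the sign conditions read $y_-\le y\le y_+$, which gives the stated test. For rational $A$, being nonderogatory is a rank condition on $I,A,\dots,A^{n-1}$. Counting real roots and comparing the algebraic numbers $\chi_A(z_j)$ take polynomial time [2]. ∎

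### 4.2 Proof of Theorem 2

Necessity is Proposition 4. For sufficiency, take $N_t$ from Proposition 5. The triples $(N_0,e_n,\tilde c)$ and $(A,b,c)$ have the same order and the same transfer function $1-p_1/p_0$, and the second is minimal. So they are related by a state transformation [13]. This gives (7) with $P^{-1}b=e_n$.

It remains to bound the complexity. The coordinates of $f,g$ in the basis $p_0,p_1$, together with $\xi$, form six real parameters. Compute a cylindrical algebraic decomposition of $\mathbb R^6\times\mathbb R$, with last variable $s$, on whose cells the following polynomials have constant sign:

- the entries of $Q$ and all their derivatives in $s$;
- the determinant of $Q$;
- the $2\times2$ determinants which express that $f,g$ is a basis satisfying (a).

These are $O(n)$ polynomials of degree $O(n)$ in seven variables, so the decomposition can be computed in polynomial time [2, Chapter 11].

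Over a cell of $\mathbb R^6$, these signs determine the real zeros of $Q$ and their multiplicities. They also determine where $Q$, with these zeros cancelled, is positive or negative semidefinite. At a zero of $Q$, this is read from the first nonzero derivative, since $Q$ is then diagonal. By Lemma 3, one scan over each cell decides (b). ∎

### 4.3 Proof of Theorem 3

We reduce from the NP-complete problem PARTITION [10]. Given $w_1,\dots,w_m,S$ as in Lemma 4, it asks whether some subset of the $w_i$ sums to $S$. Put $a_i=w_i/S$, $\ell=m+2$, $n=\ell+k-1$ and $\nu=\binom nk$. With $\tau,\delta$ from Lemma 4, define

$$
A=LI_{k-1}\oplus\operatorname{diag}(1+\delta,\,1,\,-a_1,\dots,-a_m),
$$

where $L\ge2^k/\tau$ is specified below. Since $k$ is fixed, $\delta$ has polynomial bit length.

Suppose that a partition $I,I^c$ exists. Following Perfect [16], define $B_I$ on the index set $\{0\}\cup I$ by

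$$
(B_I)_{ii}=0,\qquad (B_I)_{i0}=a_i\ \ (i\in I),\qquad (B_I)_{ij}=a_j\ \ (j\in I,\ j\ne i).
$$

Then $B_I\mathbf 1=\mathbf 1$ and $B_Ie_j=a_j(\mathbf 1-e_j)$ for $j\in I$. So $B_I$ is diagonalizable, with eigenvalues $1$ and $-a_j$, $j\in I$. As in Brauer's construction [6], put

$$
B=(B_I\oplus B_{I^c})+\tfrac\delta\ell\,\mathbf 1\mathbf 1^\top>0 .
$$

We have $B\mathbf 1=(1+\delta)\mathbf 1$, and the added term does not change the map induced on $\mathbb R^\ell/\mathbb R\mathbf 1$. Hence $B$ is similar to $\operatorname{diag}(1+\delta,1,-a_1,\dots,-a_m)$.

The bit length of $B$ has a polynomial bound that does not depend on $I$. By Proposition 6, we can therefore fix in advance an integer $L$ of polynomial bit length such that (1) holds whenever a partition exists.

Conversely, suppose that (1) holds, and put $M=L^{1-k}C_k(P^{-1}AP)$. The eigenvalues of a compound are the products of $k$ eigenvalues. So $M$ has the eigenvalues $1+\delta,1,-a_1,\dots,-a_m$, and all its other eigenvalues have modulus at most $2^k/L\le\tau$. Since $-(1+\delta)$ is not an eigenvalue, the Perron–Frobenius theorem excludes $M\le0$. Hence $M\ge0$, and Lemma 4 gives a partition. ∎

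## 5 Conclusion

For $2\le k\le n-2$, we characterized the continuous-time linear systems that are $k$-positive in some coordinates and constructed those coordinates. The same criterion governs the discrete-time problem under sufficiently fast sampling. For $n\ge5$, a $2\times2$ version of it covers minimal feedback systems with one scalar nonlinearity whose slope is bounded on at least one side. The unrestricted discrete-time problem is NP-hard for every fixed $k$.

Several questions remain open. Proposition 3 gives no explicit bound on the sampling period. Theorem 2 does not cover several nonlinearities or realizations with additional states. Finally, Theorem 3 leaves room for closed-form solutions of (1) in small dimensions, where the first case with $2\le k\le n-2$ is $(n,k)=(4,2)$.

## References

[1] R. Alseidi, M. Margaliot, J. Garloff. Discrete-time $k$-positive linear systems. *IEEE Trans. Automat. Control* 66 (2021).

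[2] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[3] L. Benvenuti, L. Farina. A tutorial on the positive realization problem. *IEEE Trans. Automat. Control* 49 (2004).

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] A. Borobia, R. Canogar. The real nonnegative inverse eigenvalue problem is NP-hard. *Linear Algebra Appl.* 522 (2017).

[6] A. Brauer. Limits for the characteristic roots of a matrix IV. *Duke Math. J.* 19 (1952).

[7] D. Dey, R. Ofir, C. Grussler. Inversion of the multiplicative matrix compound operator. arXiv:2605.27682, 2026.

[8] W. E. Ferguson. The construction of Jacobi and periodic Jacobi matrices with prescribed spectra. *Math. Comp.* 35 (1980).

[9] I. Ya. Goldsheid, B. A. Khoruzhenko. Distribution of eigenvalues in non-Hermitian Anderson models. *Phys. Rev. Lett.* 80 (1998).

[10] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

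[11] C. Grussler, T. Burghi, S. Sojoudi. Internally Hankel $k$-positive systems. *SIAM J. Control Optim.* 60 (2022).

[12] C. R. Johnson. Row stochastic matrices similar to doubly stochastic matrices. *Linear Multilinear Algebra* 10 (1981).

[13] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[14] J. Mallet-Paret, H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *J. Dynam. Differential Equations* 2 (1990).

[15] J. S. Muldowney. Compound matrices and ordinary differential equations. *Rocky Mountain J. Math.* 20 (1990).

[16] H. Perfect. Methods of constructing certain stochastic matrices. *Duke Math. J.* 20 (1953).

[17] B. Schwarz. Totally positive differential systems. *Pacific J. Math.* 32 (1970).

[18] G. Teschl. *Jacobi Operators and Completely Integrable Nonlinear Lattices*. AMS, 2000.

[19] P. van Moerbeke. The spectrum of Jacobi matrices. *Invent. Math.* 37 (1976).

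[20] E. Weiss, M. Margaliot. A generalization of linear positive systems with applications to nonlinear systems: invariant sets and the Poincaré–Bendixson property. *Automatica* 123 (2021).

[21] E. Weiss, M. Margaliot. Is my system of ODEs $k$-cooperative? *IEEE Control Syst. Lett.* 5 (2021).

## Appendix A: Proof of Lemma 4

Let $M$ be the given matrix. There is a row-stochastic matrix $W$ with the same eigenvalues as $M/(1+\delta)$ [12]. To see this, approximate $M$ by positive matrices, normalize each by its Perron root and Perron vector, and pass to a limit.

Form a stochastic matrix $W'$ by moving every off-diagonal entry of $W$ that is smaller than $\omega$ to the diagonal of its row.

Suppose that some vertex of the graph of $W'$ is reachable from all vertices. Then the stochastic matrix $V=((I+W)/2)^\nu$ has a column whose entries are at least $(\omega/2)^\nu=2\nu\delta$. So $V$ contracts the oscillation $\max_ix_i-\min_ix_i$ of every real vector by a factor of at most $1-2\nu\delta$. However, $V$ has the real eigenvalue

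$$
\Bigl(\frac{1+(1+\delta)^{-1}}2\Bigr)^{\nu}\in[1-\nu\delta,\,1),
$$

whose eigenvectors are not constant. This is a contradiction.

Hence the graph of $W'$ has two disjoint closed classes. Separating one of them from the remaining vertices makes $W'$ block triangular, with two nonnegative diagonal blocks that both have the eigenvalue $1$.

By [4, Theorem VIII.1.5], the eigenvalues of $W$ and $W'$ can be paired with differences at most

$$
4\bigl(\|W\|_2+\|W'\|_2\bigr)^{1-1/\nu}\|W-W'\|_2^{1/\nu}\le8\sqrt\nu\,(\nu\omega)^{1/\nu}\le\tau .
$$

Here we used $\|W\|_2,\|W'\|_2\le\sqrt\nu$ and $\|W-W'\|_2\le2\nu^{3/2}\omega$. Since $\delta\le\tau$, the eigenvalues of $W'$ can be paired with the list

$$
(1,\ 1,\ -w_1/S,\dots,-w_m/S,\ 0,\dots,0)
$$

with errors at most $2\tau<1$.

Each diagonal block therefore receives exactly one of the two entries $1$. Let $I$ and $I^c$ index the negative entries received by the two blocks. Both blocks have nonnegative trace, so

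$$
1-\sum_{i\in I}\frac{w_i}S\ge-2\nu\tau=-\frac1{2S},
$$

and likewise for $I^c$. By integrality, both subset sums are at most $S$. Their total is $2S$, so both equal $S$. ∎
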